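# What You Can Add Up from Coordinated Bottom-$k$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The estimation theory of coordinated samples is developed for one item at a time, with fixed sampling thresholds. In applications the item estimates are summed, and the samples often have a fixed size $k$, so that the thresholds of each item depend on the seeds of the others. We ask whether the single-item guarantees survive the summation.

The answer depends on the estimator. For a one-sided $L_1$ difference, the variance of a sum of J estimates can exceed the sum of their variances by a factor of $\Omega(\sqrt k)$. For the L$^*$ estimator we give an exact covariance formula, which shows that covariances are never negative and can be positive. Our main result is that on priority samples, the variance of the sum is nevertheless at most $5$ times the sum of the variances. This holds for every query, data set, number of instances, and $k\ge2$. For inverse-probability estimates the factor is $3$. Both constants are best possible. We also show that with $r$ instances, $\Theta(\log r)$ additional items per sample are necessary and sufficient for competitiveness against Poisson samples.

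## 1 Introduction

A collection of logs, snapshots, or documents can be represented by $r$ *instances*, each assigning a nonnegative value to every item. Item $h$ then has a data vector $\mathbf v(h)=(v_1(h),\dots,v_r(h))$. To sample the instances in a *coordinated* way [2], we draw one uniform seed $u_h$ per item and give $h$ the rank $u_h/v_i(h)$ in instance $i$. A Poisson PPS sample retains the items with rank below a fixed threshold. A *priority* sample [11, 13], the bottom-$k$ sample for these ranks, retains the $k$ items of smallest rank.

**Estimating one item.** Distinct counts, intersection sizes and $L_p^p$ differences are sum aggregates $\sum_{h\in H}f(\mathbf v(h))$ of a nonnegative item function $f$ over selected items $H$. For fixed thresholds, Cohen and Kaplan [8] characterized the functions that have an unbiased nonnegative estimator. They also constructed the J estimator, which is $84$-*competitive*: on every data vector its second moment is at most $84$ times the smallest possible. Cohen reduced the ratio to $4$ with the L$^*$ estimator [3], and then to $3.375$ [4].

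**From one item to a sum.** These estimators are applied to bottom-$k$ samples by *rank conditioning* [6, 11]. Once the other seeds are fixed, an item faces fixed thresholds, so its estimate is unbiased. To control the error of the sum we also need the covariances.

For inverse-probability estimates, the covariances vanish when there is one instance [6, 11], or when each item has the same value in all instances containing it [7]. Cohen, Kaplan and Sen [9] conjectured that they also vanish for their estimators with general values. The analysis of multi-objective bottom-$k$ samples [5, Section 4] invokes this property. The introduction of [8] appeals to negative correlation to bound the variance of a sum by the sum of the variances. Ting [17] gives a sufficient condition, *substitutability*, for treating adaptive thresholds as fixed, but the thresholds that arise here need not satisfy it.

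**The question we address.** *Does a competitive item estimator give an accurate sum estimator on coordinated bottom-$k$ samples?* To our knowledge this has not been examined. Estimators such as J and L$^*$ use the absence of an item from a sample as well as its presence. Two items can therefore each determine a threshold used by the other, and a small change in one threshold can move many estimates together.

### Contributions highlights

**Competitiveness is not enough.** For a one-sided $L_1$ difference of two instances, the J estimates of *all* items can vanish together with probability $\Omega(1/\sqrt k)$. Uncorrelated estimates would do so with probability $O(1/k)$. For another competitive estimator this probability is at least $1/5$, however large $k$ is (Section 4). The aggregation remark in [8] thus fails for bottom-$k$ samples. The single-item theorems of [8] are unaffected.

**A covariance formula.** We identify a class of *layered* estimators, which contains L$^*$ and the inclusive estimators of [5, 9]. We express their covariances as expectations of nonnegative products (Section 5). A three-item example has covariance $1/8$, which disproves the conjecture of [9].

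**Tight variance bounds.** On priority samples, layered estimates $X_h$ satisfy
$$\sum_h\operatorname{Var}[X_h]\ \le\ \operatorname{Var}\Big[\sum_hX_h\Big]\ \le\ 5\sum_h\operatorname{Var}[X_h].$$
With one layer per item the constant is $3$. Both constants are tight (Sections 5–7). The bounds compare variances rather than second moments, so they remain informative when items are sampled almost surely. Appendix A treats two other common rank functions.

**Competitiveness of the sum.** With priority samples of size $k+\lceil\ln r\rceil+2$, the L$^*$ sum has variance at most $25$ times the sum of the optimal second moments for Poisson samples of expected size $k$. No estimator achieves a constant ratio for all $k$ with $o(\log r)$ additional items (Section 8). This is a multi-instance counterpart of Szegedy's theorem, by which one additional item suffices for subset sums of one instance [16]; see also [10].

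## 2 Coordinated Priority Sampling for Many Items

Let $I$ be a finite set of items, with data vectors in a domain $\mathbf V\subseteq\mathbb R_{\ge0}^r$. The seeds $u=(u_h)_{h\in I}$ are fully independent, uniform on $(0,1]$, and available to the estimator. A zero value has rank $\infty$. Ties between finite ranks have probability zero and are ignored.

Fix $k\ge2$. The sample of instance $i$ stores the $k$ items of smallest finite rank, their values, and the $(k+1)$st smallest rank. An order statistic that does not exist is $\infty$.

**Rank conditioning.** Let $t_i^h$ be the $k$th smallest rank in instance $i$ among the items other than $h$. The vector $t^h$ does not depend on $u_h$, and
$$h\text{ is sampled in instance }i\iff u_h\le t_i^h\,v_i(h),$$
where $\infty\cdot0=0$. The sample determines $t_i^h$: it is the $(k+1)$st smallest rank if $h$ is sampled, and the $k$th smallest otherwise. Given the other seeds, item $h$ follows the shared-seed PPS scheme of [8] with thresholds $t^h$. We apply an item estimator for these thresholds and denote its value by $X_h$. We write $f_h=f(\mathbf v(h))$.

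**The lower bound function.** For $t\in(0,\infty]^r$ let
$$d_t(\mathbf v,\mathbf z)=\max_{i:\,z_i\ne v_i}t_i\max\{v_i,z_i\},\qquad d_t(\mathbf v,\mathbf v)=0.$$
The vectors $\mathbf v$ and $\mathbf z$ give the same outcome at seed $x$ exactly when $x>d_t(\mathbf v,\mathbf z)$. The lower bound function of $\mathbf v$ is therefore
$$\underline f(x)=\inf\{f(\mathbf z):\mathbf z\in\mathbf V,\ d_t(\mathbf v,\mathbf z)<x\}.$$
The outcome at seed $x$ determines $\underline f$ on $[x,1]$.

By [8], $f$ has an unbiased nonnegative estimator if and only if
$$\lim_{x\to0^+}\underline f(x)=f(\mathbf v)\quad\text{for all }\mathbf v\in\mathbf V.\tag{1}$$
This condition is the same for all finite $t$, since changing $t$ changes $d_t$ by a bounded factor. It continues to hold when some thresholds are raised to $\infty$. We assume (1) throughout.

## 3 Estimators and properties

Let $\mathrm{OPT}_t(\mathbf v)$ be the minimum second moment on $\mathbf v$ among estimators that, with thresholds $t$, are unbiased and nonnegative on all of $\mathbf V$. Such an estimator is *$c$-competitive* if its second moment on every $\mathbf v$ is at most $c\,\mathrm{OPT}_t(\mathbf v)$.

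The J and L$^*$ estimates at seed $x$ are
$$\hat f^{(J)}(x)=2^{i+1}\big(\underline f(2^{-i})-\underline f(2^{-i+1})\big)\quad\text{for }x\in(2^{-i-1},2^{-i}],$$
$$\hat f^{(L)}(x)=\frac{\underline f(x)}x-\int_x^1\frac{\underline f(w)}{w^2}\,dw,$$
with the convention $\underline f(2)=0$. Under (1) both are unbiased and nonnegative. When an unbiased nonnegative estimator with finite variances exists, they are $84$-competitive [8] and $4$-competitive [3], respectively.

**Layered estimates.** We call a family of estimates *layered* if
$$X_h=\int_0^{f_h}\frac{\mathbf 1\{u_h\le\rho_{h,y}(u)\}}{\rho_{h,y}(u)}\,dy,\tag{2}$$
where the functions $\rho_{h,y}:(0,1]^I\to(0,1]$ satisfy:

- **(L1)** $\rho_{h,y}$ does not depend on $u_h$ and is non-increasing in $y$.
- **(L2)** If $c\ge1$ and $u'\le cu$ coordinatewise, then $\rho_{h,y}(u')\le c\,\rho_{h,y}(u)$.
- **(L3)** $\rho_{h,y}$ stays bounded away from $0$ when one seed varies and the others are fixed.

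The family is *single-layer* if $\rho_{h,y}$ does not depend on $y$. It then consists of inverse-probability (Horvitz–Thompson) estimates.

**Lemma 3.1.** *The L$^*$ estimates on coordinated priority samples are layered.*

*Proof.* Fix $\mathbf v=\mathbf v(h)$. For $0\le y<f(\mathbf v)$ put
$$\theta_y(t)=\inf\{d_t(\mathbf v,\mathbf z):f(\mathbf z)\le y\},\qquad\inf\emptyset=\infty.$$
If $x>\theta_y$ then $\underline f(x)\le y$, and if $x\le\theta_y$ then $\underline f(x)\ge y$. Hence
$$\underline f(x)=\int_0^{f(\mathbf v)}\mathbf 1\{x\le\theta_y\}\,dy,$$
and (1) gives $\theta_y>0$. The L$^*$ formula is linear in $\underline f$. It maps $\mathbf 1\{x\le\theta\}$ to $\mathbf 1\{x\le\rho\}/\rho$, where $\rho=\min\{1,\theta\}$. So (2) holds with $\rho_{h,y}=\min\{1,\theta_y(t^h)\}$.

Property (L1) is immediate. Both $u\mapsto t^h$ and $t\mapsto\theta_y(t)$ are non-decreasing and homogeneous of degree one, which gives (L2). As $u_g$ varies, $t_i^h$ remains at least the $(k-1)$st smallest rank among items other than $g$ and $h$. This rank is positive, which gives (L3). ∎

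The inclusive, or multi-objective, estimator of [5, 9] uses $\rho_h=\min\{1,\max_i t_i^hv_i(h)\}$ for $\mathbf v(h)\ne0$. By the same argument it is single-layer.

We record two consequences of the definition. By (L2), $\ln\rho_{h,y}$ is a non-decreasing function of the log-seeds and is $1$-Lipschitz in the maximum norm. It is therefore differentiable almost everywhere, with
$$\frac{\partial\rho_{h,y}}{\partial u_g}\ge0,\qquad\sum_{g\ne h}u_g\frac{\partial\rho_{h,y}}{\partial u_g}\le\rho_{h,y}.\tag{3}$$
Writing $\mathsf E_h$ for expectation over $u_h$ alone, we also have
$$\mathsf E_h[X_h]=f_h,\qquad\mathsf E_h[X_h^2]=\int_0^{f_h}\!\!\int_0^{f_h}\frac{dy\,dy'}{\max\{\rho_{h,y},\rho_{h,y'}\}}.\tag{4}$$

## 4 Competitive estimates that do not add up

Let $\mathbf V=\{0,1,2\}^2$ and $f(\mathbf v)=\max\{v_1-v_2,0\}$. Let $n=2^jk$ for any integer $j\ge0$. The data consist of a set $H$ of $n$ items with vector $(2,1)$, and $3n$ items with vector $(0,1)$. The one-sided $L_1$ difference is $n$.

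**Theorem 4.1.** *On this data set:*

*(a) For $k\ge30$, the J estimates satisfy*
$$\sum_h\mathsf E[X_h^2]\le\frac{16n^2}{k-1},\qquad\Pr\Big[\sum_hX_h=0\Big]\ge\frac1{3\sqrt k}.$$
*In particular, their sum has variance at least $n^2/(3\sqrt k)$.*

*(b) For all sufficiently large $k$, there is an item estimator that is $16$-competitive for every $t$ and has $\Pr[\sum_hX_h=0]\ge1/5$.*

*Proof.* Items outside $H$ have estimate $0$. Consider $\mathbf v=(2,1)$. A vector with $f(\mathbf z)=0$ either equals $(2,2)$, so that $d_t(\mathbf v,\mathbf z)=2t_2$, or has $z_1\ne2$. In the second case $d_t(\mathbf v,\mathbf z)\ge2t_1$, with equality at $(1,1)$. For $h\in H$ we thus have
$$\underline f(x)=\mathbf 1\{x\le\rho_h\},\qquad\rho_h=\min\{1,2t_1^h,2t_2^h\}.$$
Here $2t_1^h$ is the $k$th smallest seed in $H\setminus\{h\}$, and $t_2^h$ is the $k$th smallest seed in $I\setminus\{h\}$.

(a) Let $\pi_h$ be the largest power of two not exceeding $\rho_h$. The J estimate is
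$$X_h=\frac2{\pi_h}\mathbf 1\{\pi_h/2<u_h\le\pi_h\}.$$
The reciprocal of the $k$th smallest of $m\ge k$ uniform seeds has expectation $m/(k-1)$. Therefore
$$\mathsf E[X_h^2]\le4\,\mathsf E[1/\rho_h]\le4\Big(1+\frac n{k-1}+\frac{2n}{k-1}\Big)\le\frac{16n}{k-1}.$$

Let $p=k/(4n)$, which is a power of two and is at most $1/4$. Suppose that exactly $k$ of the $4n$ seeds are below $p$, and that fewer than $k$ seeds of $H$ are below $2p$. Then $2t_1^h>2p$ for all $h\in H$, and there are two cases.

- If $u_h<p$, then $t_2^h>p$. So $\pi_h\ge2p$ and $X_h=0$.
- If $u_h>p$, then $t_2^h<p$. So $\pi_h\le p$ and again $X_h=0$.

A binomial variable with integer mean $k$ equals $k$ with probability at least $1/\sqrt{8k}$. The number of seeds of $H$ below $2p$ has mean $k/2$, so by Chernoff's bound it reaches $k$ with probability at most $(e/4)^{k/2}$. For $k\ge30$, the difference of these two bounds is at least $1/(3\sqrt k)$.

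(b) Fix a large number $M$. Replace each layer $\mathbf 1\{x\le\rho\}/\rho$ of L$^*$ by
$$\frac2\rho\mathbf 1\{x\le\rho/2\}\ \text{ if }\lfloor M\rho\rfloor\text{ is even},\qquad\frac2\rho\mathbf 1\{\rho/2<x\le\rho\}\ \text{ if it is odd}.$$
The outcome determines all layers with $\rho\ge x$, so this defines an estimator. It is unbiased, nonnegative, and pointwise at most twice L$^*$. Hence it is $16$-competitive.

Let $A<B$ be the $k$th and $(k+1)$st smallest seeds. Let $\mathcal G$ be the event that $B<1/2$ and fewer than $k$ seeds of $H$ are below $2B$. With probability tending to $1$ as $k\to\infty$, we have $B<3p/2$ and fewer than $k$ seeds of $H$ are below $3p$. Thus $\Pr[\mathcal G]\to1$.

On $\mathcal G$ we have $\rho_h=2B$ when $u_h\le A$, and $\rho_h=2A$ when $u_h\ge B$. All estimates therefore vanish if $\lfloor2MB\rfloor$ is odd and $\lfloor2MA\rfloor$ is even. Given $\mathcal G$, the pair $(A,B)$ has a density, so the conditional probability of these parities tends to $1/4$ as $M\to\infty$. ∎

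## 5 The variance of a sum

Layered estimates cannot behave in this way.

**Theorem 5.1.** *Let $(X_h)$ be layered estimates with finite variances. For every $H\subseteq I$,*
$$\sum_{h\in H}\operatorname{Var}[X_h]\ \le\ \operatorname{Var}\Big[\sum_{h\in H}X_h\Big]\ \le\ 5\sum_{h\in H}\operatorname{Var}[X_h].$$
*For single-layer estimates, $5$ can be replaced by $3$. Neither constant can be reduced, even for L$^*$ estimates on a priority sample of one instance.*

The lower bound follows from the covariance formula below. The upper bounds and their tightness are proved in Section 7, using an inequality established in Section 6.

For $g\ne h$ define
$$b_{hg}=\int_0^{f_h}\frac{\mathbf 1\{u_h\le\rho_{h,y}\}}{\rho_{h,y}^2}\;u_g\frac{\partial\rho_{h,y}}{\partial u_g}\,dy\ \ge0.$$
This is the part of the estimate of $h$ whose inclusion probability is determined by the seed of $g$.

**Theorem 5.2.** *For layered estimates and $g\ne h$,*
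$$\operatorname{Cov}[X_h,X_g]=\mathsf E[b_{hg}b_{gh}].$$

The right side is analogous to the trace term in the variance of a Skorokhod integral [12]. We give a direct proof.

*Proof.* We show that $\mathsf E[X_hX_g]=f_hf_g+\mathsf E[b_{hg}b_{gh}]$. All integrands are nonnegative. We may therefore fix one layer of each item, and all seeds other than $x=u_h$ and $w=u_g$. Write $\rho(w)$ and $\sigma(x)$ for the probabilities of the two layers. The claim becomes
$$\iint_D\frac{dx\,dw}{\rho(w)\sigma(x)}=1+\iint_Dxw\,\frac{\rho'(w)\sigma'(x)}{\rho(w)^2\sigma(x)^2}\,dx\,dw,\tag{5}$$
where $D=\{x\le\rho(w),\ w\le\sigma(x)\}$.

Put $\Phi=\min\{1,x/\rho(w)\}$ and $\Psi=\min\{1,w/\sigma(x)\}$. The two integrands in (5), extended by zero outside $D$, are $\Phi_x\Psi_w$ and $\Phi_w\Psi_x$. The functions $\Phi,\Psi$ are Lipschitz on $Q=[\delta,1-\delta]^2$, so Green's theorem gives
$$\iint_Q(\Phi_x\Psi_w-\Phi_w\Psi_x)=\oint_{\partial Q}\Phi\,d\Psi.$$

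Both functions take values in $[0,1]$, and $\Psi$ is monotone along each side of $Q$. By (L3), $\Phi=O(\delta)$ on the left side and $\Psi=O(\delta)$ on the bottom side. On the top side $\Psi\ge1-\delta$. These three sides contribute $O(\delta)$. On the right side, $\Phi\ge1-\delta$ while $\Psi$ rises from $O(\delta)$ to at least $1-\delta$. The boundary integral is thus $1+O(\delta)$, and (5) follows by monotone convergence. ∎

**Corollary 5.3.** *Layered estimates satisfy $\operatorname{Var}[\sum_{h\in H}X_h]\le2\sum_{h\in H}\mathsf E[X_h^2]$.*

*Proof.* By (3), $\sum_gb_{hg}\le X_h$. Summing over ordered pairs in $H$,
$$\sum_{h\ne g}b_{hg}b_{gh}\le\sum_h\sum_{g\ne h}b_{hg}^2\le\sum_hX_h^2.$$
Now take expectations and add the item variances. ∎

**Example.** Take $k=2$ and the following data.

| | $h$ | $g$ | $m$ |
|---|---|---|---|
| Instance 1 | 2 | 1 | 1 |
| Instance 2 | 1 | 2 | 1 |

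For the distinct count $f(\mathbf v)=\mathbf 1\{\mathbf v\ne0\}$ on $\mathbb R^2_{\ge0}$, L$^*$ coincides with the inclusive estimator of [9]. We have
$$\rho_h=\min\{1,2\max\{u_g,u_m\}\},\qquad b_{hg}=\frac{\mathbf 1\{u_m<u_g<1/2,\ u_h\le2u_g\}}{2u_g},$$
and symmetrically for $g$. Integrating out $u_m$ and using this symmetry,
$$\operatorname{Cov}[X_h,X_g]=2\int_0^{1/2}\!\!\int_{w/2}^{w}\frac{x}{4xw}\,dx\,dw=\frac18.$$
The zero-covariance conjecture of [9] therefore fails.

## 6 The total sensitivity of a threshold

When inclusion probabilities are close to $1$, a second moment can be much larger than the variance, and Corollary 5.3 is weak. To replace it, we bound the total effect on a threshold of resetting the seeds, one at a time, to $1$. We use the coordinates $\xi_g=-\ln u_g$, which are independent exponential variables with mean $1$.

**Lemma 6.1.** *Let $\varphi:[0,\infty)^m\to\mathbb R$ be non-decreasing and $1$-Lipschitz in the maximum norm. Let $\varphi^g(\xi)$ be its value after $\xi_g$ is replaced by $0$. Fix $s$, and put*
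$$S=\sum_g\big(\varphi-\max\{s,\varphi^g\}\big)_+.$$
*Then for every $a\ge0$,*
$$\mathsf E[(S-a)_+]\le e^{-a}\Pr[\varphi>s].$$

The case $a=0$ is an integrated version of the pivotality calculation in Russo's formula [15]. The last step of the proof is a standard comparison with the exponential distribution from reliability theory [1].

*Proof.* Define
$$\Lambda(\xi,\ell)=\sum_g\big(\ell-\max\{s,\varphi^g(\xi)\}\big)_+.$$
This function is non-increasing in $\xi$, is non-decreasing in $\ell$, and vanishes for $\ell\le s$. Also $S(\xi)=\Lambda(\xi,\varphi(\xi))$. For almost every $\ell>s$, the derivative of $\Lambda$ in $\ell$ is the number of $g$ with $\varphi^g<\ell$. Hence
$$(S-a)_+=\sum_g\int_{\varphi^g(\xi)}^{\varphi(\xi)}\mathbf 1\{\Lambda(\xi,\ell)>a\}\,d\ell.$$

Fix $g$, and let $\xi^z$ be $\xi$ with coordinate $g$ replaced by $z\in[0,\xi_g]$. Substitute $\ell=\varphi(\xi^z)$. Since $\xi^z\le\xi$,
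$$\Lambda(\xi,\varphi(\xi^z))\le\Lambda(\xi^z,\varphi(\xi^z))=S(\xi^z).$$
The term of $g$ is therefore at most
$$\int_0^{\xi_g}\mathbf 1\{S(\xi^z)>a\}\,\partial_g\varphi(\xi^z)\,dz.$$
For any $\psi\ge0$, an exponential variable satisfies $\mathsf E\int_0^{\xi_g}\psi(z)\,dz=\mathsf E[\psi(\xi_g)]$. Moreover, $\sum_g\partial_g\varphi\le1$ almost everywhere. Thus
$$\mathsf E[(S-a)_+]\le\mathsf E\Big[\mathbf 1\{S>a\}\sum_g\partial_g\varphi\Big]\le\Pr[S>a].$$

Let $T(a)=\mathsf E[(S-a)_+]$. We have shown that $T(0)\le\Pr[S>0]\le\Pr[\varphi>s]$, and that $T'(a)=-\Pr[S>a]\le-T(a)$ almost everywhere. Hence $T(a)\le e^{-a}T(0)$, which proves the claim. ∎

## 7 Proof of Theorem 5.1

**• From derivatives to differences.** Let $\rho_{h,y}^g$ be $\rho_{h,y}$ with $u_g$ replaced by $1$. Define
$$c_{hg}=\int_0^{f_h}\left(\frac1{\max\{u_h,\rho_{h,y}\}}-\frac1{\max\{u_h,\rho_{h,y}^g\}}\right)dy\ \ge0.$$
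We claim that $\operatorname{Cov}[X_h,X_g]\le\mathsf E[c_{hg}c_{gh}]$.

Fix two layers and the other seeds, as in (5). The contributions of these layers to $c_{hg}$ and $c_{gh}$ are
$$\int_{u_g}^1\mathbf 1\{u_h<\rho(w)\}\frac{\rho'(w)}{\rho(w)^2}\,dw\qquad\text{and}\qquad\int_{u_h}^1\mathbf 1\{u_g<\sigma(x)\}\frac{\sigma'(x)}{\sigma(x)^2}\,dx.$$
The expectation of their product over $u_h,u_g$ is
$$\int_0^1\!\!\int_0^1\min\{x,\rho(w)\}\min\{w,\sigma(x)\}\,\frac{\rho'(w)\sigma'(x)}{\rho(w)^2\sigma(x)^2}\,dx\,dw.$$
The integrand is nonnegative, and on $D$ it equals the last integrand of (5). This proves the claim. Consequently,
$$\sum_{h\ne g\in H}\operatorname{Cov}[X_h,X_g]\le\sum_{h\in H}\sum_{g\ne h}\mathsf E[c_{hg}^2].\tag{6}$$
It remains to bound the inner sum by $4\operatorname{Var}[X_h]$, or by $2\operatorname{Var}[X_h]$ for a single layer.

**• Counting layers.** Fix $h$, and let $\varphi_y=-\ln\rho_{h,y}\ge0$. By (L2), each $\varphi_y$ satisfies the hypothesis of Lemma 6.1. For $s\ge0$ define the Lebesgue measures
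$$N(s)=|\{y:\varphi_y>s\}|,\qquad n_g(s)=|\{y:\varphi_y^g\le s<\varphi_y\}|\le N(s).$$
Neither depends on $\xi_h$. Since
$$\frac1{\max\{\rho_{h,y},\rho_{h,y'}\}}-1=\int_0^{\min\{\varphi_y,\varphi_{y'}\}}e^s\,ds,$$
equation (4) gives
$$\operatorname{Var}[X_h]=\int_0^\infty e^s\,\mathsf E[N(s)^2]\,ds.\tag{7}$$

In the same way, $c_{hg}=\int_0^{\xi_h}e^sn_g(s)\,ds$. Using $\Pr[\xi_h>s']=e^{-s'}$,
$$\mathsf E_h[c_{hg}^2]=2\int_0^\infty e^sn_g(s)\int_s^\infty n_g(s')\,ds'\,ds.$$
Let $S_y(s)$ be the variable of Lemma 6.1 for $\varphi_y$. Then
$$S(s):=\sum_{g\ne h}\int_s^\infty n_g(s')\,ds'=\int_0^{f_h}S_y(s)\,dy,$$
and therefore
$$\sum_{g\ne h}\mathsf E[c_{hg}^2]\le2\int_0^\infty e^s\,\mathsf E[N(s)S(s)]\,ds.\tag{8}$$

**• The constant 3.** Fix $s$ and omit it from the notation. With a single layer, Lemma 6.1 at $a=0$ gives
$$\mathsf E[NS]\le f_h^2\Pr[\varphi>s]=\mathsf E[N^2].$$
Together with (6)–(8), this proves the bound $1+2=3$.

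**• The constant 5.** Index the layers by $x=f_h-y$. By (L1), the events $A_x=\{\varphi_{f_h-x}>s\}$ decrease with $x$. Let $P_x=\Pr[A_x]$, and write $\tilde S_x=S_{f_h-x}$. For $x>f_h$ set $A_x=\emptyset$ and $\tilde S_x=0$. Then
$$\mathsf E[N^2]=\iint\min\{P_x,P_{x'}\}\,dx\,dx'=2\int_0^\infty xP_x\,dx.$$
For every $a\ge0$, Lemma 6.1 gives
$$\mathsf E[\mathbf 1_{A_{x'}}\tilde S_x]\le aP_{x'}+\mathsf E[(\tilde S_x-a)_+]\le aP_{x'}+e^{-a}P_x.$$
Choose $a=2\max\{0,\ln(x'/x)\}$. Then $\int_0^\infty a\,dx=2x'$ and $\int_0^\infty e^{-a}\,dx'=2x$. Integrating over $x$ and $x'$ yields
$$\mathsf E[NS]\le4\int_0^\infty xP_x\,dx=2\,\mathsf E[N^2].$$
Together with (6)–(8), this proves the bound $1+4=5$.

**• Tightness.** Fix $L>1$. Let $G$ be a bounded, non-decreasing, left-continuous function that vanishes on $(-\infty,L]$, and put $J_G=\int_0^\infty G(z)^2e^{-z}\,dz$. Take one instance with $k+1$ items, all of value $1$, and let
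$$\mathbf V=[1,\infty),\qquad f(v)=G(\infty)-G(k\ln v).$$
Condition (1) holds because every value is sampled at small enough seeds. By Lemma 3.1, the layers of L$^*$ are
$$\rho_{h,y}=\min\{1,\ e^{x_y/k}\max_{g\ne h}u_g\},\qquad x_y=\inf\{x:G(x)\ge G(\infty)-y\}.$$
Here $x_y\ge L$ and $|\{y:x_y<x\}|=G(x)$.

The variable $Z=k\min_{g\ne h}\xi_g$ is exponential with mean $1$, and $N(s)=G(Z-ks)$. Thus $\mathsf E[N(s)^2]=e^{-ks}J_G$, and (7) gives
$$\sum_h\operatorname{Var}[X_h]=\frac{k+1}{k-1}\,J_G.$$

For given seeds, label the items with the two largest seeds $1$ and $2$, so that $\xi_1<\xi_2$. Each determines the threshold of the other. A layer with $u_h\le\rho_{h,y}<1$ contributes $1/\rho_{h,y}\ge1$ to the corresponding $b$. Hence
$$b_{21}\ge G(k\xi_1),\qquad b_{12}\ge G(k\xi_2)\,\mathbf 1\{k(\xi_2-\xi_1)\le L\}.$$
The variables $(k+1)\xi_1$ and $k(\xi_2-\xi_1)$ are independent and exponential with mean $1$. Theorem 5.2 now gives
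$$\liminf_{k\to\infty}\frac{\sum_{h\ne g}\operatorname{Cov}[X_h,X_g]}{\sum_h\operatorname{Var}[X_h]}\ge\frac2{J_G}\int_0^\infty\!\!\int_0^LG(z)G(z+w)e^{-z-w}\,dw\,dz.\tag{9}$$

For $G(x)=\mathbf 1\{x>L\}$ the estimates are single-layer, and the right side of (9) is $2(1-e^{-L})$.

For $G(x)=\mathbf 1\{x>L\}\exp(\tfrac12\min\{x,L+L^2\})$ we have $J_G=L^2+1$. Restricting the integral to $L<z\le L^2$ shows that the right side of (9) is at least
$$4(1-e^{-L/2})\,\frac{L^2-L}{L^2+1}.$$
As $L\to\infty$ these two bounds tend to $2$ and $4$. The constants $3$ and $5$ are therefore tight. ∎

## 8 Competitiveness of the sum estimator

We now compare with the benchmark of [8]. Let $k\ge1$ be an integer. Let $t^*\in(0,\infty)^r$ be Poisson PPS thresholds with expected sample sizes at most $k$:
$$\sum_{g\in I}\min\{1,t_i^*v_i(g)\}\le k\quad\text{for all }i.$$
The thresholds may be tailored to the data set.

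**Theorem 8.1.** *Suppose that, for the thresholds $t^*$, $f$ has an unbiased nonnegative estimator with finite variances. On coordinated priority samples of size $k+\lceil\ln r\rceil+2$, the L$^*$ estimates satisfy, for every $H\subseteq I$,*
$$\operatorname{Var}\Big[\sum_{h\in H}X_h\Big]\le25\sum_{h\in H}\mathrm{OPT}_{t^*}(\mathbf v(h)).$$

*Proof.* Let $m=\lceil\ln r\rceil+2$. Fix $h$, and put $W=\max\{1,\max_it_i^*/t_i^h\}$. Since $t^*\le Wt^h$, each layer probability at $t^*$ is at most $W$ times its value at $t^h$. By (4) and the $4$-competitiveness of L$^*$,
$$\mathsf E[X_h^2]\le4\,\mathsf E[W]\,\mathrm{OPT}_{t^*}(\mathbf v(h)).$$

Fix $i$ and $z\ge e$. Suppose that $\ell$ items have $t_i^*v_i(g)\ge1$, and put $\mu=k-\ell\ge0$. If $t_i^h<t_i^*/z$, then at least $\mu+m$ of the remaining items have rank below $t_i^*/z$. These events are independent, and their probabilities sum to at most $\mu/z$. Therefore
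$$\Pr[t_i^h<t_i^*/z]\le\frac{(\mu/z)^{\mu+m}}{(\mu+m)!}\le e^\mu z^{-\mu-m}\le z^{-m}.$$
A union bound over the instances gives
$$\mathsf E[W]\le e+r\int_e^\infty z^{-m}\,dz\le e+1/e.$$
Corollary 5.3 completes the proof, since $8(e+1/e)<25$. ∎

The next bound applies to every estimator of the aggregate, including those that are not sums of item estimates.

**Theorem 8.2.** *Let $K\ge k$, $j=K+1$, and $r>2^j$. There are binary data and Poisson thresholds $t^*$ of expected size $k$ with the following property. For $f=\min$, every unbiased nonnegative estimator of $\sum_hf_h$ from priority samples of size $K$ has variance at least*
$$\frac{k}{3j}\,(r-1)^{1/j}\sum_h\mathrm{OPT}_{t^*}(\mathbf v(h)).$$

*Proof.* One item $h$ belongs to all instances. Each instance also has $n$ private items, where $n$ is a large multiple of $j$. The aggregate is $1$. With $t_i^*=k/(n+1)$, the sum of the optimal second moments is $(n+1)/k$.

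Let $U_i$ be the $j$th smallest private seed in instance $i$. If $u_h>U_i$, deleting $h$ from instance $i$ leaves the samples unchanged and makes the aggregate $0$. An unbiased nonnegative estimator must vanish almost surely on this event. It is thus positive with probability at most $q=\mathsf E[\min_iU_i]$, and its variance is at least $1/q-1$.

Split the private items of each instance into $j$ equal blocks. Then $U_i$ is at most the largest of the $j$ block minima. Each block minimum is stochastically dominated by an exponential variable with mean $j/n$. With $\beta=(r-1)^{-1/j}\le1/2$,
$$\begin{aligned}\frac nj\,q&\le\int_0^\infty\big(1-(1-e^{-s})^j\big)^r\,ds=\int_0^1\frac{(1-w^j)^r}{1-w}\,dw\\&\le\sum_{l=1}^j\int_0^\infty w^{l-1}e^{-(r-1)w^j}\,dw=\sum_{l=1}^j\Gamma(1+l/j)\,\frac{\beta^l}{l}\le2\beta.\end{aligned}$$
The last step uses $\Gamma\le1$ on $[1,2]$. The variance is at least $n/(2\beta j)-1$, which gives the claim for large $n$. ∎

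Suppose that only $m=o(\log r)$ additional items are allowed. Taking $k=\max\{m,1\}$ and $K=k+m$ makes the ratio in Theorem 8.2 unbounded. So the logarithmic term in Theorem 8.1 is of the right order for a guarantee that holds for all $k$.

### Conclusion

On coordinated bottom-$k$ samples, the quality of the item estimates does not determine the quality of their sum. J and L$^*$ are both competitive, yet summation can cost J a factor of $\Omega(\sqrt k)$, whereas its worst-case cost for L$^*$ is exactly $5$. This gives a reason to prefer L$^*$ that single-item analysis does not reveal.

Two questions remain. Our proofs use fully independent seeds, and it would be useful to know how much independence a hash function must provide. We also do not claim that the constants in Appendix A are tight.

## A Other rank functions

Let the ranks be $x_h/v_i(h)$, where $x_h=F^{-1}(u_h)$. The choice $F(x)=1-e^{-x}$ gives successive weighted sampling without replacement. The choice $F(x)=x/(1+x)$ gives Pareto sampling [14].

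**Theorem A.1.** *For $k\ge2$, L$^*$ estimates with finite variances satisfy the bounds of Theorem 5.1 with upper constant $2$ for Pareto sampling, and $6$ for successive weighted sampling without replacement.*

*Proof.* The proof of Lemma 3.1 gives (2) with $\rho_{h,y}=F(\theta_y)$. Here $\theta_y$ is non-decreasing and homogeneous in $(x_g)_{g\ne h}$, and $F(\infty)=1$. The proof of Theorem 5.2 used only monotonicity, local Lipschitz continuity in the open cube, and (L3). All three still hold, so the covariances are nonnegative.

Put $\epsilon(x)=xF'(x)/F(x)$. Multiplying each $b_{hg}$ by $\epsilon(x_g)/\epsilon(x_h)$ does not change the products $b_{hg}b_{gh}$. As in Corollary 5.3, the covariances therefore sum to at most $\sum_h\mathsf E[R_h^2]$, where Euler's identity for $\theta_y$ gives
$$R_h=\sum_{g\ne h}b_{hg}\frac{\epsilon(x_g)}{\epsilon(x_h)}=\frac1{\epsilon(x_h)}\int_0^{f_h}\mathbf 1\{x_h\le\theta_y<\infty\}\frac{\epsilon(\theta_y)}{F(\theta_y)}\,dy.$$

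Fix the seeds other than $u_h$, and define
$$\kappa=\frac\epsilon{1-F},\qquad P(x)=\int_0^{f_h}\mathbf 1\{x\le\theta_y\}\frac{1-F(\theta_y)}{F(\theta_y)}\,dy,\qquad\|P\|^2=\int_0^\infty\frac{P^2\,dF}{(1-F)^2}.$$
Since $\int_0^\theta dF/(1-F)^2=F(\theta)/(1-F(\theta))$, expanding the square and using (4) shows that $\|P\|^2$ is the conditional variance of $X_h$. Writing $\kappa(\theta)=\kappa(x)+\int_x^\theta\kappa'$ gives
$$\mathsf E_h[R_h^2]=\|P+Q\|^2,\qquad Q(x)=\frac1{\kappa(x)}\int_x^\infty P(z)\kappa'(z)\,dz.$$

For Pareto sampling $\kappa\equiv1$. Thus $Q=0$, and the constant is $2$.

For $F(x)=1-e^{-x}$, the norm has weight $e^x\,dx$, and $\kappa(x)=x/(1-e^{-x})$ satisfies $0\le\kappa'\le1$. By Cauchy–Schwarz, $Q(x)^2\le e^{-x}\|P\|^2/\kappa(x)^2$. Hence
$$\|Q\|^2\le\|P\|^2\int_0^\infty\Big(\frac{1-e^{-x}}x\Big)^2dx=2\ln2\cdot\|P\|^2.$$
The constant is at most $1+(1+\sqrt{2\ln2})^2<6$. ∎
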